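# A Sharp Mode-Collapse Threshold for the Loss-Sensitive Minimax Objective on Lipschitz Densities in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the data distribution can be lost at a local minimum of the Generalized Loss-Sensitive GAN (GLS-GAN) in its minimax form. The generator places $k$ equally weighted samples in $\mathbb R^d$, $d\ge3$, against a compactly supported Lipschitz data density. The loss function is optimized over all $\kappa$-Lipschitz functions, with the Euclidean margin and a leaky slope $\nu\in[0,1]$. As $k\to\infty$, the largest multiple of the data distribution that every local minimum is guaranteed to contain is exactly $1$ if $\kappa\le1$. If $\kappa>1$, it is exactly $\nu$ when $\nu\ge1/(1+\kappa)$, and it jumps to $0$ below this threshold.

For the Wasserstein GAN, which belongs to the family, every local minimum has error $O(k^{-1/(d+1)}\log^3k)$. For bounded densities of bounded variation that are bounded below on a possibly disconnected compact support, the error has the optimal order $k^{-1/d}$. Perturbed gradient descent with exact gradients of a smoothed Wasserstein objective attains these errors in polynomially many steps.

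## 1 Introduction

The Loss-Sensitive GAN (LS-GAN) of Qi [1] trains a Lipschitz loss function to separate real from generated samples by a margin. Its generalized form has a slope parameter $\nu$, with the LS-GAN at $\nu=0$ and the Wasserstein GAN (WGAN) [2] at $\nu=1$. Qi showed that optimal losses lie between two cone-shaped functions, and argued that they should therefore keep supplying a useful gradient to the generator.

However, the generator faces a non-convex problem, and the forces on a generated sample can cancel even when the loss is steep almost everywhere. So the question remains: *can a generator playing against an optimal Lipschitz loss get trapped far from the data, and does the margin help or hurt?*

### 1.1 Objective: Towards GANs without Mode Collapse

We answer this question for the minimax objective of the GLS-GAN with the Euclidean margin in dimension $d\ge3$. The generator moves $k$ equally weighted samples freely, the loss ranges over all $\kappa$-Lipschitz functions, and the data enter through their distribution $P$.

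Let $\operatorname{cov}(\kappa,\nu)$ be the largest $c\ge0$ with the following property. For every compactly supported Lipschitz density, every weak limit $Q$ of locally optimal generated distributions, as $k\to\infty$, satisfies $Q\ge cP$. Coverage $1$ means that all local minima are consistent, while coverage $0$ means that no share of any mode is guaranteed. For $\kappa>0$ and $0\le\nu\le1$, we prove

$$
\operatorname{cov}(\kappa,\nu)=
\begin{cases}
1,&\kappa\le1,\\
\nu,&\kappa>1\text{ and }\nu\ge 1/(1+\kappa),\\
0,&\kappa>1\text{ and }\nu<1/(1+\kappa).
\end{cases}\tag{1}
$$

All these objectives are within constant factors of the Wasserstein distance $W_1$, so a comparison of their values cannot reveal this difference. When $\kappa>1$ and $\nu=0$, collapse to a single point is a strict local minimum for *every* such density.

### 1.2 Extensions: Rates and Training

The positive part of (1) follows from an inequality that bounds the transport error by the number of strongly pulled samples and the number of directions of negative curvature. It requires no connectivity of the data support and no separation of the generated samples.

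For the WGAN, it gives error $O(k^{-1/(d+1)}\log^3k)$ at every local minimum. It gives the optimal order $k^{-1/d}$ for bounded densities of bounded variation that are bounded below on their support. It also gives a polynomial bound on the number of exact gradient steps, on a smoothed objective, needed to reach these errors.

### 1.3 Paper Structure

Section 2 discusses earlier work, and Section 3 defines the objective. Section 4 presents the main inequality, from which Section 5 derives the coverage results. Section 6 treats training, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

Sun, Fang and Schwing [3] studied the generator's objective under an optimal discriminator, with equally many real and generated samples. They found exponentially many bad local minima for the classic GAN and no bad basins for relativistic pairing GANs. They left the landscape of the WGAN open because of its Lipschitz constraint. We treat that constraint against a data density. No, Yoon, Kwon and Ryu [4] excluded spurious stationary points for a WGAN with an infinitely wide generator.

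The closest geometric work is by Mérigot, Santambrogio and Sarrazin [5], on the quadratic distance $W_2$. They exhibited bad critical points and proved a gradient inequality for well-separated point clouds, with a residual error $W_2=O(k^{-1/(2d)})$ at separation $k^{-1/d}$. Their idea of bounding the total length of cells by a volume is a precursor of our Lemma 4. Their argument uses convex cells, whereas the cells of a Lipschitz loss are only star-shaped.

More recently, Gu, Guo and Zhang [6] studied the quadratic energy and its Langevin exploration, and [7] gave a second-order analysis of the sliced distance. Logarajah, Knoblauch and Sharrock [8] bounded the error at local minima of the maximum mean discrepancy when the weights can also be optimized. These works do not treat a Lipschitz loss or a margin.

We use several established ideas. The margin leads to a capacity constraint of the kind studied by Korman and McCann [9], and we smooth the transport problem entropically [10]. The comparison of nearby transport rays follows Caffarelli, Feldman and McCann [11]. Appendix B applies the $L^1$ Sobolev inequality to a power, in the manner of Gagliardo and Nirenberg, and counts eigenvalues by a trace, in the manner of Birman and Schwinger. The training result uses the algorithm of Jin et al. [12].

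## 3 Loss-Sensitive Minimax Objective

Let $C_\nu(s)=\max(s,\nu s)$ with $0\le\nu\le1$. Given compactly supported distributions $P$ and $Q$, the loss player of [1] minimizes

$$S(L)=\iint C_\nu\big(|x-y|+L(x)-L(y)\big)\,dP(x)\,dQ(y)$$

over $\kappa$-Lipschitz functions $L$. Write $\Gamma(x,y)=L(y)-L(x)$. The gain of the best loss over the trivial one is

$$
D(P,Q)=S(0)-\min_LS(L)=\max_L\Big\{\int L\,d(Q-P)-(1-\nu)\iint(\Gamma-|x-y|)_+\,dP\,dQ\Big\}.\tag{2}
$$

Thus $\min(1,\kappa)W_1\le D\le\kappa W_1$. We call the margin *inactive* if $\kappa\le1$ or $\nu=1$. In that case $D=\kappa W_1$.

The generator chooses $Y=(y_1,\dots,y_k)$, with $k\ge2$, to minimize the continuous function

$$D(Y)=D(P,Q_Y),\qquad Q_Y=\frac1k\sum_i\delta_{y_i}.$$

For a network $G_\phi$ with fixed noise vectors, $y_i=G_\phi(z_i)$. A local minimum in $\phi$ gives a local minimum in $Y$ whenever the Jacobian of $\phi\mapsto Y$ is surjective there.

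**Remark 1.** The generator in [1] lowers $\int L\,dQ$ with $L$ fixed. For an inactive margin this is the minimax update, as Section 6 makes precise. For an active margin that update omits the last term of (2). Our statements about active margins concern the objective (2), and not that non-zero-sum update.

The margin turns out to act as a discount with limited capacity.

**Lemma 1.** *We have*

$$D(P,Q)=\min\Big\{\int|x-y|\,d\alpha+\kappa\int|x-y|\,d\beta\Big\},$$

*over nonnegative measures $\alpha,\beta$ such that $\alpha+\beta$ couples $P$ and $Q$, and $\alpha\le(1-\nu)P\otimes Q$. A feasible loss and a feasible plan are both optimal if and only if:*

- *$\Gamma=\kappa|x-y|$ holds $\beta$-almost everywhere;*
- *$\alpha=(1-\nu)P\otimes Q$ on $\{\Gamma>|x-y|\}$, and $\alpha=0$ on $\{\Gamma<|x-y|\}$.*

*Proof.* The penalty in (2) is the maximum of $\int(\Gamma-|x-y|)\,d\alpha$ over the convex, weakly compact set $0\le\alpha\le(1-\nu)P\otimes Q$. The minimax theorem exchanges the optimizations over $L$ and $\alpha$. Removing the marginals of $\alpha$ from $P$ and $Q$ leaves nonnegative measures of equal mass, and Kantorovich–Rubinstein duality for these measures produces $\beta$. The listed conditions say that the duality gap is zero. ∎

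When generated samples coincide, we split their share of a plan equally among them.

## 4 Non-Parametric Analysis

Let $B_R$ denote the closed ball of radius $R$ about the origin.

**Assumption 1.** *The dimension is $d\ge3$. The density $p$ of $P$ vanishes outside $B_1$, satisfies $p\le M$, and has total variation $|Dp|(\mathbb R^d)\le V$.*

After a dilation, this includes every compactly supported Lipschitz density on $\mathbb R^d$. It also includes densities that are Lipschitz on finitely many disjoint balls and zero elsewhere.

We first analyze the undiscounted part of the plan. Fix $\theta,\delta\in(0,1]$. Consider a measurable function $\tilde p$ and weights $q_i$ with

$$\theta p\le\tilde p\le p,\qquad \theta/k\le q_i\le1/k,\qquad\sum_iq_i=\int\tilde p,$$

and put $F(Y)=W_1(\tilde p\,dx,\sum_iq_i\delta_{y_i})$. In this section and Appendices A–C, constants $c,C>0$ depend only on $d,M,V,\theta,\delta$.

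Write $r_i=|x-y_i|$ and $u_i=(x-y_i)/r_i$. Up to sign, an optimal loss for $F$ is a minimum of cones $\psi_i+r_i$. For $\tau>0$, we smooth this minimum and define

$$f_\tau=-\tau\log\sum_ie^{-(\psi_i+r_i)/\tau},\qquad F_\tau(Y)=\max_{\psi\in\mathbb R^k}\Big\{\int f_\tau\tilde p-\sum_iq_i\psi_i\Big\}.$$

By duality, $F-\tau\log k\le F_\tau\le F$. At the maximizing $\psi$, the *cell* of $y_i$ is the function $\pi_i=e^{(f_\tau-\psi_i-r_i)/\tau}$. These functions sum to one. We set

$$\omega_{ij}=\frac{\pi_i\pi_j}\tau,\qquad m_i=\frac1{q_i}\int u_i\pi_i\tilde p,\qquad A_i=\int\frac{\pi_i\,p}{r_i}.$$

The vector $m_i$ is the mean pull on $y_i$. The number $A_i$ is small when the cell has little mass close to $y_i$.

**Lemma 2.** *The function $F_\tau$ is $C^3$, with $\int\pi_i\tilde p=q_i$ and $\nabla_{y_i}F_\tau=-q_im_i$. For $v\in(\mathbb R^d)^k$,*

$$\nabla^2F_\tau[v,v]\le\sum_iA_i|v_i|^2-\min_{b\in\mathbb R^k}J(b,v),\tag{3}$$

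*where*

$$J(b,v)=\frac12\sum_{i,j}\int(\varphi_i-\varphi_j)^2\omega_{ij}\tilde p,\qquad\varphi_i=b_i-u_i\cdot v_i.$$

*For $\tau\le1$, we also have $\|\nabla^2F_\tau\|\le C/\tau$ and $\|\nabla^3F_\tau\|\le Ck^3/\tau^2$ everywhere.*

This is proved in Appendix A. Now fix a density level $t\in[1/k,1]$, and put

$$h=(kt)^{-1/d},\qquad a=\frac1{kh}=th^{d-1},\qquad\Lambda=\log(e/t),\qquad\lambda=\frac{c_1a}\Lambda,$$

where $c_1$ is the constant of the next lemma. Note that $h\le1$ and $1/k\le a\le1$.

Let $U$ be the number of indices with $|m_i|>1-\delta$. Let $N$ be the number of eigenvalues of $\nabla^2F_\tau(Y)$ strictly below $-\lambda$. The first main lemma says that balanced cells with small $A_i$ create negative curvature.

**Lemma 3.** *Under Assumption 1, there is $c_1\in(0,1]$ such that, for $\tau\le1/k$,*

$$\#\{i:A_i\le\lambda,\ |m_i|\le1-\delta\}\le2N+Ck\Lambda\big(h+P\{p<t\}\big).$$

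A cell with large $A_i$ may still reach distant data through a long spike. The second main lemma says that such spikes are cheap in total.

**Lemma 4.** *Under Assumption 1, there is $c_0\in(0,1]$ such that, for $\tau\le c_0k^{-4}$ and $Y\in B_2^k$,*

$$\sum_{i:A_i>\lambda}\int r_i\pi_i\tilde p\le C\Lambda^3h.$$

The proofs are in Appendices B and C. Together they give the main inequality.

**Theorem 1.** *Under Assumption 1, for $t\in[1/k,1]$, $0<\tau\le c_0k^{-4}$ and every $Y\in B_2^k$,*

$$F(Y)\le C\Lambda^3\big(h+P\{p<t\}\big)+\frac{3U+6N}k.\tag{4}$$

*Proof.* The cells define a transport plan, so $F\le\sum_i\int r_i\pi_i\tilde p$. Lemma 4 bounds the terms with $A_i>\lambda$. Each other term is at most $3/k$, and their number is at most $U$ plus the bound of Lemma 3. ∎

We use two choices of $t$. In general we take $t=k^{-1/(d+1)}$ and use $P\{p<t\}\le|B_1|t$. If $p\ge p_{\min}>0$ on $\{p>0\}$, we take $t=\max\{1/k,\min(1,p_{\min})\}$ and allow constants to depend on $p_{\min}$. The first term of (4) is then at most $C\varepsilon_k$, where

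$$
\varepsilon_k=\begin{cases}k^{-1/d},&\text{if }p\text{ is bounded below on }\{p>0\},\\ k^{-1/(d+1)}\log^3k,&\text{otherwise.}\end{cases}\tag{5}
$$

## 5 Theoretical Analysis: Mode Coverage

### 5.1 Inactive Margins and Slopes at or above the Threshold

**Theorem 2.** *Under Assumption 1, let $Y^*$ be any local minimum of $D$.*

*(i) If the margin is inactive, then $W_1(P,Q_{Y^*})\le C\varepsilon_k$.*

*(ii) If $\kappa>1$ and $\nu\ge1/(1+\kappa)$, then $Q_{Y^*}\ge\nu Q'$ for a probability measure $Q'$ with $W_1(P,Q')\le C\varepsilon_k$.*

*The constant depends only on $d,M,V$, on $\nu$ in (ii), and on $p_{\min}$ in the first case of (5).*

*Proof.* All inactive objectives are multiples of $W_1$. So (i) is the case $\nu=1$ of (ii), and it suffices to prove (ii).

Take an optimal plan at $Y^*$ in Lemma 1. Write the discounted mass sent to $y_i^*$ as $\alpha_ip\,dx$, with $0\le\alpha_i\le(1-\nu)/k$. Freeze these functions, and set

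$$\tilde p=\Big(1-\sum_i\alpha_i\Big)p,\qquad q_i=\frac1k-\int\alpha_ip,\qquad g(Y)=\sum_i\int r_i\alpha_ip.$$

Section 4 applies with $\theta=\nu$. We have $D\le g+\kappa F$ with equality at $Y^*$, so $Y^*$ is a local minimum of $F+g/\kappa$. All $y_i^*$ lie in $B_1$, since moving an outside point towards the origin shortens its distance to all the data.

Choose $\delta=\delta(d,M)\in(0,1/2]$ so small that each cone $\{u_i\cdot\xi>1-2\delta\}$, with $|\xi|=1$ and apex in $B_2$, has $P$-mass at most $1/2$. Then $\int(u_i\cdot\xi)_+p\le1-\delta$. On $B_2^k$ this gives the first of the bounds

$$|\nabla_{y_i}g|\le\frac{(1-\nu)(1-\delta)}k,\qquad\|\nabla^2g\|\le\frac1k\max_i\int\frac p{r_i}\le\frac{C'}k.$$

We may assume $C'/k\le\lambda/2$. Otherwise $h\Lambda\ge c$, and $F(Y^*)\le2\le C\varepsilon_k$ holds trivially.

Let $Y^\tau$ minimize $F_\tau+g/\kappa+\frac\lambda4|Y-Y^*|^2$ on a small closed ball about $Y^*$. Since $F_\tau\to F$ uniformly, $Y^\tau\to Y^*$ as $\tau\to0$. For small $\tau$, the point $Y^\tau$ is therefore interior and lies in $B_2^k$. The first- and second-order conditions there give

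$$|m_i|=\frac{|\nabla_{y_i}g|}{\kappa q_i}\le\frac{1-\nu}{\kappa\nu}(1-\delta)\le1-\delta,\qquad\nabla^2F_\tau\succeq-\lambda\,\mathrm{Id}.$$

This is where we use $\nu\ge1/(1+\kappa)$. Hence $U=N=0$. Applying Theorem 1 and letting $\tau\to0$ gives $F(Y^*)\le C\varepsilon_k$.

Finally, multiply an optimal plan for $F(Y^*)$ by $\nu p(x)/\tilde p(x)\le1$. The result transports $\nu P$ to a measure $\nu Q'\le Q_{Y^*}$ at cost at most $F(Y^*)$. ∎

**Remark 2.** Every $Y$ has $W_1(P,Q_Y)\ge ck^{-1/d}$, because $k$ balls of radius $2ck^{-1/d}$ contain at most half of the data mass when $c$ is small. So in the first case of (5), every local minimum of the WGAN is within a constant factor of the global minimum.

**Remark 3.** Upper and lower bounds on $p$ cannot replace the bound on $V$. Cut a fixed cube into $k$ congruent parallel slabs, keep the middle half of each, and let $p$ be uniform on what remains. Put $y_i$ at the center of the $i$th slab. For all nearby $Y$, the nearest-sample assignment sends the $i$th slab to $y_i$, so this assignment is optimal. Each center is the unique geometric median of its slab. Hence this is a strict local minimum of $W_1$, and its error stays bounded away from zero as $k\to\infty$.

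### 5.2 Local Minima Created by an Active Margin

**Theorem 3.** *Let $d\ge3$ and $\kappa>1$.*

*(i) If $0\le\nu<\nu'<1$, there are a smooth compactly supported density and a closed ball $\mathcal B$ with $P(\mathcal B)>0$ such that, for all large $k$, some local minimum of $D$ gives mass at most $\nu'P(\mathcal B)$ to a fixed neighborhood of $\mathcal B$.*

*(ii) If $0<\nu<1/(1+\kappa)$, the same holds with mass zero in that neighborhood.*

*(iii) If $\nu=0$, then for every density satisfying Assumption 1 and every $k$, placing all samples at the geometric median of $P$ is a strict local minimum of $D$.*

The proof is in Appendix D. The threshold comes from a balance of forces. At least a fraction $\nu$ of each sample's mass is undiscounted, and a missing mode can pull on this fraction with force $\kappa\nu$. The discounted mass can resist with force up to $1-\nu$.

**Corollary 1.** *For $d\ge3$, $\kappa>0$ and $0\le\nu\le1$, formula (1) holds.*

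*Proof.* Dilations preserve local minima, and the inequality in Theorem 2 passes to weak limits. This gives the lower bounds. For the upper bounds, take weakly convergent subsequences of the configurations in Theorem 3, which stay bounded, and let $\nu'\downarrow\nu$. Coverage never exceeds $1$. ∎

## 6 Learning with Polynomially Many Updates

Suppose the margin is inactive, so that $\tilde p=p$ and $q_i=1/k$. Given the optimal $\psi$, consider the $1$-Lipschitz loss

$$L_\tau(y)=-\tau\log\int e^{(f_\tau(x)-|x-y|)/\tau}p(x)\,dx.$$

Direct differentiation gives $\nabla L_\tau(y_i)=-m_i=k\nabla_{y_i}F_\tau$. A gradient step on $F_\tau$ is therefore the generator update of [1] against this smoothed loss.

We use the following result [12, Theorem 3]. Suppose a function on $\mathbb R^n$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and its initial value exceeds its infimum by at most $\Delta$. Let $\epsilon\le\ell^2/\rho$. With probability at least $1-\eta$, perturbed gradient descent returns a point with gradient norm at most $\epsilon$ and smallest Hessian eigenvalue at least $-\sqrt{\rho\epsilon}$. It uses $O\big(\ell\Delta\epsilon^{-2}\log^4(n\ell\Delta/(\epsilon^2\eta))\big)$ steps.

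**Theorem 4.** *Under Assumption 1, take $\theta=1$, $\delta=1/2$ and $\tau=c_0k^{-4}$. From any initial point in $B_1^k$, perturbed gradient descent with exact gradients of $F_\tau$ returns $Y$ with*

$$W_1(P,Q_Y)\le C\varepsilon_k$$

*with probability at least $1-\eta$, in $O(k^{32}\log^4(k/\eta))$ steps.*

*Proof.* By Lemma 2, we may take $\ell=Ck^4$, $\rho=Ck^{11}$ and $\Delta=3$. Since $\Lambda^2\le2k$, we have $\lambda^2\ge ck^{-3}$. Take $\epsilon$ to be a small multiple of $k^{-14}$, so that $\epsilon\le\min\{1/(2k),\lambda^2/\rho,\ell^2/\rho\}$.

At the output, $|m_i|\le1/2$ for all $i$, and $N=0$. A sample outside $B_2$ would have $|m_i|\ge\sqrt3/2$, so $Y\in B_2^k$. Theorem 1 now applies with $U=N=0$. ∎

We have not tried to optimize the exponent.

## 7 Conclusions

For the minimax GLS-GAN with free, equally weighted samples, a Euclidean margin and $d\ge3$, we found the exact coverage guaranteed at local minima on Lipschitz densities. An inactive margin makes all local minima consistent. An active margin can lower the weight of a mode by the factor $\nu$, and it can remove a mode entirely exactly when $\nu<1/(1+\kappa)$.

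We have not closed the gap between the exponents $1/(d+1)$ and $1/d$ for densities that approach zero. Losses of limited capacity and the non-zero-sum update with an active margin also remain to be analyzed.

## References

[1] G.-J. Qi. Loss-sensitive generative adversarial networks on Lipschitz densities. arXiv:1701.06264.

[2] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein GAN. arXiv:1701.07875.

[3] R. Sun, T. Fang, A. Schwing. Towards a better global loss landscape of GANs. arXiv:2011.04926.

[4] A. No, T. Yoon, S. Kwon, E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541.

[5] Q. Mérigot, F. Santambrogio, C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911.

[6] R. Gu, G. Guo, K. S. Zhang. Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration. arXiv:2609.03405.

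[7] Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance. arXiv:2612.14031.

[8] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[9] J. Korman, R. J. McCann. Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.* 367, 2015.

[10] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NIPS*, 2013.

[11] L. Caffarelli, M. Feldman, R. J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15, 2002.

[12] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887.

## Appendix A. Proof of Lemma 2

Let $\Phi(\psi,Y)$ be the expression maximized in the definition of $F_\tau$. Along a direction $(b,v)$, the first three derivatives of $\psi_i+r_i$ are $\varphi_i$, $\varphi_i'$ and $\varphi_i''$, where

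$$0\le\varphi_i'\le|v_i|^2/r_i,\qquad|\varphi_i''|\le3|v_i|^3/r_i^2.$$

With moments taken under the probability vector $\pi(x)$, the first three derivatives of $f_\tau$ are

$$\mathbb E\varphi,\qquad\mathbb E\varphi'-\frac{\operatorname{Var}\varphi}\tau,\qquad\mathbb E\varphi''-\frac{3\operatorname{Cov}(\varphi,\varphi')}\tau+\frac{\mathbb E(\varphi-\mathbb E\varphi)^3}{\tau^2}.\tag{6}$$

Since $d\ge3$ and $p$ is bounded, the functions $r_i^{-2}p$ are uniformly integrable as $y_i$ varies. Hence $\Phi$ is $C^3$, and we may differentiate under the integral.

Modulo constant vectors, $-\Phi$ is coercive in $\psi$ with a positive definite Hessian. The maximizer $\psi(Y)$ is therefore $C^2$, by the implicit function theorem. The first-order condition and the envelope formula give the stated masses and gradient, and show that $F_\tau$ is $C^3$.

Let $b$ be the derivative of $\psi(Y)$ along $v$. Differentiating the first-order condition gives $\nabla^2\Phi[(b,v),(b',0)]=0$ for every $b'$. It follows that $b$ minimizes $J(\cdot,v)$, and that the second and third derivatives of $F_\tau$ along $v$ equal those of $\Phi$ along $(b,v)$. This proves (3).

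Now let $|v|\le1$. The Hessian bound follows from $A_i\le C$ and $0\le\min_bJ\le J(0,v)\le1/\tau$. As a function of $b$,

$$J=\frac12\sum_{i,j}\Omega_{ij}(b_i-b_j-\eta_{ij})^2+\text{const},$$

where $\Omega_{ij}=\int\omega_{ij}\tilde p>0$ and $\eta_{ij}=-\eta_{ji}\in[-2,2]$. The sorted entries of a minimizer have no gap larger than $2$, since lowering all entries above such a gap would decrease $J$. Thus $|\varphi_i-\varphi_j|\le2k$, and (6) gives the bound on the third derivative. ∎

## Appendix B. Proof of Lemma 3

Until the last step, $\lambda\in(0,a]$ is arbitrary and constants do not depend on it. Put

$$d'=\frac d{d-1},\qquad\gamma=\frac{2(d-1)}{d-2},\qquad2^*=\frac{2d}{d-2}=\gamma d'=2(\gamma-1).$$

**Step 1: choosing directions.** Let $X$ be the set of indices with $\int_{\{p<t\}}\pi_i\tilde p>\delta q_i/4$. Then $|X|\le CkP\{p<t\}$. Let $I$ be the set of $i\notin X$ with $A_i\le\lambda$ and $|m_i|\le1-\delta$. It remains to bound $|I|$.

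For $i\notin X$, let $\mu_i$ be the probability measure proportional to $\pi_i\tilde p\,1_{\{p\ge t\}}$. For $i\in I$, the mean of $u_i$ under $\mu_i$ has norm at most

$$\frac{1-3\delta/4}{1-\delta/4}\le1-\delta/2.$$

So there is a unit vector $\xi_i$ such that $u_i\cdot\xi_i$ has variance at least $\delta/(2d)$.

We only consider displacements with $v_i\in\mathbb R\xi_i$ for $i\in I$ and $v_i=0$ otherwise. Put $n_i=(b_i^2+|v_i|^2)^{1/2}$. Then $|\varphi_i|\le\sqrt2\,n_i$ for all $i$, and $\int\varphi_i^2\,d\mu_i\ge cn_i^2$ for $i\notin X$. Since $a^{d'}=t^{d'-1}/k$, Jensen's inequality gives

$$Z_i:=\int|\varphi_i|^{2^*}\pi_i\,p^{d'}\ge c\,a^{d'}n_i^{2^*}\qquad(i\notin X).\tag{7}$$

**Step 2: two bounds for each cell.** Split the integral $A_i$ at the radii $r_0=t^{1/(d-1)}h$ and $h$. The inner part is at most $CMr_0^{d-1}=Ca$. The outer part is at most $1/(\theta kh)=a/\theta$. Between the two radii, use Young's inequality $p/r_i\le a^{1-d'}p^{d'}+a\,r_i^{-d}$. We obtain

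$$A_i\le a^{1-d'}\int\pi_i\,p^{d'}+C\Lambda a.\tag{8}$$

Next, differentiation in $x$ gives $\nabla\pi_i=-\sum_j\omega_{ij}(u_i-u_j)$. Because the $u_i$ are unit vectors,

$$\operatorname{div}(\pi_iu_i)=\frac{(d-1)\pi_i}{r_i}-\frac12\sum_j\omega_{ij}|u_i-u_j|^2.$$

Set $V_i=\int\pi_i\,d|Dp|$, so that $\sum_iV_i\le V$. Integrating by parts against $p$ gives

$$s_i:=\sum_j\int|u_i-u_j|^2\omega_{ij}\,p\le2(d-1)A_i+2V_i.\tag{9}$$

This integration by parts, and the product rule below, follow by mollifying $p$. Indeed, the other factors are bounded, belong to $W^{1,1}_{\rm loc}$ and are continuous away from the $y_i$, while $|Dp|$ has no atoms.

**Step 3: a capacity inequality.** Define quadratic forms in $(b,v)$ by

$$R=\sum_i\big(V_i+a1_{\{i\in X\}}+2\lambda1_{\{i\in I\}}\big)n_i^2,\qquad K=J+R.$$

We claim that

$$K\ge\frac{ca}\Lambda\max_in_i^2.\tag{10}$$

Normalize $\max_in_i=1$, and put $\eta=K/a$ and $z=a^{-d'}\sum_iZ_i$. We may assume $\eta<1$. The maximum is then attained outside $X$, so (7) gives $z\ge c$, and hence $\eta\le Cz$.

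Using (7) outside $X$ and the definition of $R$ on $X$, we get $\sum_in_i^{2^*}\le Cz+\eta\le Cz$. For $i\notin I$, we have $|\varphi_i|=n_i$ and can use (8). For $i\in I$, we have $A_i\le a$. Together with (9), these bounds give

$$\sum_in_i^{2^*}s_i\le C\Lambda az.\tag{11}$$

Let $g=\sum_i\pi_i|\varphi_i|^\gamma$. Its gradient is

$$\nabla g=\sum_{i\in I}\pi_i\nabla|\varphi_i|^\gamma-\frac12\sum_{i,j}\omega_{ij}(u_i-u_j)\big(|\varphi_i|^\gamma-|\varphi_j|^\gamma\big).$$

Here $|\nabla\varphi_i|\le n_i/r_i$, and the last difference is at most $C(n_i^{\gamma-1}+n_j^{\gamma-1})|\varphi_i-\varphi_j|$ in absolute value. By the product rule, Cauchy–Schwarz, $p\le\tilde p/\theta$ and (11),

$$
\begin{aligned}
|D(pg)|(\mathbb R^d)&\le C\sum_in_i^\gamma V_i+C\sum_{i\in I}n_i^\gamma A_i+C\Big(J\sum_in_i^{2^*}s_i\Big)^{1/2}\\
&\le CK+C\sqrt{K\Lambda az}\le Ca\sqrt{\eta\Lambda z}.
\end{aligned}
$$

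With $\bar\varphi=\sum_i\pi_i\varphi_i$, we also have the pointwise bound

$$\sum_i\pi_i|\varphi_i|^{2^*}\le C|\bar\varphi|^{2^*}+C\sum_i\pi_i(\varphi_i-\bar\varphi)^2\le Cg^{d'}+C\tau\sum_{i,j}\omega_{ij}(\varphi_i-\varphi_j)^2.$$

Multiply this by $p^{d'}$ and integrate. Apply the Sobolev inequality $\|pg\|_{d'}\le C|D(pg)|(\mathbb R^d)$, and use $\tau\le1/k\le a^{d'-1}$. The result is

$$z\le C(\eta\Lambda z)^{d'/2}+C\eta.$$

Since $d'/2<1$ and $z\ge c$, division by $z$ gives $1\le C(\eta\Lambda)^{d'/2}+C\eta$. Thus $\eta\ge c/\Lambda$, which is (10).

**Step 4: counting directions.** Consider the quadratic form $v\mapsto\min_bJ(b,v)$ on our $|I|$-dimensional space of displacements. Let $E$ be the span of its eigenvectors with eigenvalues at most $2\lambda$. By (3), we have $\nabla^2F_\tau[v,v]<-\lambda|v|^2$ for nonzero $v$ in the orthogonal complement of $E$. Hence $\dim E\ge|I|-N$.

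Choose the minimizing $b=b(v)$ linearly in $v$. For $v\in E$, we have $J\le2\lambda|v|^2\le R$ at $(b(v),v)$, and so $R\ge K/2$ there. Regarding the forms as matrices, $K^{-1/2}RK^{-1/2}$ therefore has at least $\dim E$ eigenvalues that are at least $1/2$.

The matrix $R$ is diagonal, and (10) bounds each diagonal entry of $K^{-1}$ by $C\Lambda/a$. So for some $C_1\ge1$,

$$|I|-N\le2\operatorname{tr}(RK^{-1})\le\frac{C_1\Lambda}a\big(V+a|X|+\lambda|I|\big).$$

Take $c_1=1/(2C_1)$ and $\lambda=c_1a/\Lambda$. Then $|I|\le2N+C\Lambda(kh+|X|)$. Adding $|X|$ proves the lemma. ∎

## Appendix C. Proof of Lemma 4

Let $f=\min_i(\psi_i+r_i)$, which is $1$-Lipschitz. For a tolerance $\zeta>0$, define

$$\mathcal C_i=\{x\in B_1:\psi_i+r_i(x)\le f(x)+\zeta\}.$$

On $B_1\setminus\mathcal C_i$, we have $\pi_i\le e^{-\zeta/\tau}$. Let $y_i+\ell_ie_i$, with $|e_i|=1$, be a point of $\mathcal C_i$ farthest from $y_i$. If $\mathcal C_i$ is empty, put $\ell_i=0$ and choose $e_i$ arbitrarily. Then $\ell_i\le3$. For nonempty $\mathcal C_i$, the Lipschitz property gives

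$$\psi_i+\sigma-\zeta\le f(y_i+\sigma e_i)\le\psi_i+\sigma\qquad(0\le\sigma\le\ell_i).\tag{12}$$

For $s,w>0$, put

$$E_i(s,w)=\{x\in\mathcal C_i:s<r_i\le2s,\ w<r_i|u_i-e_i|\le2w\},\qquad M_i(s,w)=\int_{E_i(s,w)}\pi_i\,p.$$

We need the following estimate.

**Lemma 5.** *If $\zeta\le w^2/2$, then $\sum_i\ell_iM_i(s,w)\le Cs$.*

*Proof.* Set $H=10^4$. Indices with $\ell_i\le Hs$ contribute at most $Hs$. From now on, consider only indices with $\ell_i>Hs$ and $E_i\ne\emptyset$. If there are any, then $w<4s$ and $Hs<3$.

Let $T_i\subset B_3$ be the $w$-neighborhood of the segment $\{y_i+\sigma e_i:\ell_i/4\le\sigma\le\ell_i/2\}$. Its volume is at least $c\ell_iw^{d-1}$. We will show that, for every $z$,

$$\sum_{i:z\in T_i}M_i(s,w)\le Csw^{d-1}.\tag{13}$$

Integrating (13) over $z\in B_3$ then proves the lemma.

For each index in this sum, choose $z_i=y_i+\sigma_ie_i$ on its segment with $|z_i-z|\le w$. Let $j$ minimize $\sigma_i$, and put $\sigma=\sigma_j\ge Hs/4$. Fix another index $i$ in the sum.

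*The rays are nearly parallel.* Apply (12) at $z_i\pm\sigma e_i$ and $z_j\pm\sigma e_j$. Then apply the Lipschitz bound between the forward point of each ray and the backward point of the other. This gives

$$
\begin{aligned}
4\sigma-2\zeta&\le|z_i-z_j+\sigma(e_i+e_j)|+|z_j-z_i+\sigma(e_i+e_j)|\\
&\le2\big(4w^2+4\sigma^2-\sigma^2|e_i-e_j|^2\big)^{1/2}.
\end{aligned}
$$

Hence $\sigma^2|e_i-e_j|^2\le4w^2+4\sigma\zeta\le9w^2$. With $\varrho=\sigma_i-\sigma\ge0$, we get

$$|e_i-e_j|\le3w/\sigma,\qquad|y_i+\varrho e_i-y_j|\le5w.\tag{14}$$

*Their starting points are close.* Choose $x=y_j+ru\in E_j$, with $|u|=1$. By (14), $w/2\le r|u-e_i|\le3w$. Since $x\in\mathcal C_j$, and by (12) at $z_i$,

$$\psi_j+r\le\psi_i+|x-y_i|+\zeta,\qquad\psi_i+\sigma_i\le\psi_j+|z_i-y_j|+\zeta.$$

Adding these gives

$$r+\sigma_i\le|x-y_i|+|z_i-y_j|+2\zeta.\tag{15}$$

Suppose $\varrho\ge Hs/4$. Then both $x-y_i$ and $z_i-y_j$ have components at least $Hs/8$ along $e_i$, and these components sum to $r\,u\cdot e_i+\sigma_i$. Their perpendicular components have lengths at most $8w$ and $5w$. Using $\sqrt{A^2+B^2}\le A+B^2/(2A)$ in (15), we find

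$$\frac{w^2}{16s}\le\frac{(r|u-e_i|)^2}{2r}=r(1-u\cdot e_i)\le\frac{356w^2}{Hs}+2\zeta\le\frac{359w^2}{Hs}.$$

This is false for $H=10^4$. So $\varrho<Hs/4$.

*All the sets lie in one short tube.* Each point of $E_i$ is within $2w$ of $y_i+r'e_i$ for some $0<r'\le2s$. Since $|r'-\varrho|\le Hs/4\le\sigma$, (14) places it within $10w$ of $y_j+(r'-\varrho)e_j$. Thus all the sets $E_i$ in (13) lie within $10w$ of a single segment of length $Hs/2$. Since $\sum_i\pi_ip\le M$, this proves (13). ∎

Now we prove Lemma 4. Put

$$s_1=\frac4{\theta k\lambda}=C\Lambda h,\qquad w_0=\frac{c_2th}\Lambda,\qquad\zeta=\frac{w_0^2}2,$$

where $c_2\in(0,1)$ is a small constant. Each of the following three regions contributes at most $\lambda/4$ to $A_i$.

1. The region $r_i>s_1$ contributes at most $1/(\theta ks_1)=\lambda/4$.

2. The region $r_i\le s_1$, $r_i|u_i-e_i|\le w_0$ lies in a cylinder of radius $w_0$. Since $d\ge3$, it contributes at most
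$$Cw_0^{d-1}\log(es_1/w_0)\le Cc_2^2\log(e/c_2)\,a/\Lambda.$$
We fix $c_2$ so that this is at most $\lambda/4$.

3. The region $B_1\setminus\mathcal C_i$ contributes at most $Ce^{-\zeta/\tau}$. Since $th\ge1/k$ and $\Lambda^2\le2k$, we have $\zeta\ge ck^{-3}$. Thus $e^{-\zeta/\tau}\le Cc_0^2k^{-2}$ for $\tau\le c_0k^{-4}$. As $\lambda\ge ck^{-2}$, a small $c_0$ makes this contribution at most $\lambda/4$.

The rest of $B_1$ is covered by the sets $E_i(s,w)$, where $s$ and $w$ are dyadic multiples of $w_0$ with $w_0/2\le s\le s_1$ and $w_0\le w\le2s_1$. There are at most $C\Lambda^2$ such pairs. If $A_i>\lambda$, then $\lambda/4\le\sum_{s,w}M_i(s,w)/s$. Multiplying by $\ell_i$, summing and applying Lemma 5 gives

$$\sum_{i:A_i>\lambda}\ell_i\le C\Lambda^2/\lambda\le Ck\Lambda^3h.$$

Finally, $\int r_i\pi_i\tilde p\le\ell_i/k+3e^{-\zeta/\tau}$, and $ke^{-\zeta/\tau}\le C/k\le Ch$. ∎

## Appendix D. Proof of Theorem 3

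For (i) and (ii), we first solve a problem with three atoms and then perturb it. We work in a coordinate plane. Let $x_\pm=(0,\pm1)$ and $x_0=(\ell,0)$ with $\ell>0$, and put

$$P_0=\frac{1-\mu}2(\delta_{x_+}+\delta_{x_-})+\mu\delta_{x_0},\qquad Q_0=\frac{1-\chi}2(\delta_{x_+}+\delta_{x_-})+\chi\delta_z.$$

The mass $\mu\in(0,1/4)$ will be small. In both cases fix $\nu'\in(\nu,1)$, and set $L_0(x_\pm)=0$ and $L_0(x_0)=-\sqrt{1+\ell^2}$.

**The atomic problem for (i).** Take $\ell=1$, $z=x_0$ and $\chi=\nu'\mu$. Send the excess $(1-\nu')\mu$ from $x_0$ equally to $x_\pm$ through $\alpha$. Leave all other mass in place through $\beta$. For small $\mu$, the excess is strictly below the total capacity $(1-\nu)\mu(1-\chi)$ of these two routes.

**The atomic problem for (ii).** Since $0<\kappa\nu<1-\nu$, there is $s>0$ with $s/\sqrt{1+s^2}=\kappa\nu/(1-\nu)$. Since $\kappa>1$, the intermediate value theorem gives $\ell>s$ with

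$$\sqrt{1+s^2}<\kappa(\ell-s)-\sqrt{1+\ell^2}<\kappa\sqrt{1+s^2}.$$

Let $z$ minimize the strictly convex function

$$G(y)=(1-\nu)\int|x-y|\,dP_0(x)+\kappa\nu|x_0-y|.$$

As $\mu\to0$, the point $z$ tends to $(s,0)$. Set $L_0(z)=L_0(x_0)+\kappa|z-x_0|$. For small $\mu$,

$$|z-x_\pm|<L_0(z)-L_0(x_\pm)<\kappa|z-x_\pm|.$$

Take $\chi=\nu'\mu/\nu$. Send $(1-\nu)\chi P_0$ to $z$ through $\alpha$, and send mass $\nu\chi$ from $x_0$ to $z$ through $\beta$. Leave the remaining mass at $x_\pm$ in place through $\beta$. The remaining mass at $x_0$ is $(1-\nu')\mu+O(\mu^2)$; send it equally to $x_\pm$ through $\alpha$. For small $\mu$, this amount is positive and strictly below capacity.

**Optimality and uniqueness.** In both cases $L_0$ is $\kappa$-Lipschitz on the sites, so it extends to a feasible loss. Together with the given plan, it satisfies the conditions of Lemma 1, so both are optimal.

By the same lemma, every optimal loss has $\Gamma=|x-y|$ on the partly used routes $(x_0,x_\pm)$. In (ii), it also has $\Gamma=\kappa|x-y|$ on $(x_0,z)$. Hence every optimal loss equals $L_0$ on the sites, up to an additive constant.

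**Perturbation.** Let $P$ be the convolution of $P_0$ with a smooth probability density supported in $B_\eta$. Let $\mathcal U$ be the product of $k$ closed balls of radius $R$. Of these, $\lfloor\chi k\rfloor$ are centered at $z$, and the rest are divided as equally as possible between $x_+$ and $x_-$. We take $\eta\le R/4$.

As $R\to0$ and $k\to\infty$, the pair $(P,Q_Y)$ converges weakly to $(P_0,Q_0)$, uniformly over $Y\in\mathcal U$. By the Arzelà–Ascoli theorem, optimal losses normalized by $L(x_+)=0$ have locally uniformly convergent subsequences. Each limit is optimal for $(P_0,Q_0)$, and so agrees with $L_0$ on the sites.

Consequently, for a small fixed $R$ and all large $k$, every strict inequality among $\Gamma$, $|x-y|$ and $\kappa|x-y|$ at a pair of sites persists on the corresponding balls. By Lemma 1, every optimal plan for $Y\in\mathcal U$ has the following structure.

- A sample near $x_\pm$ receives all its mass from its own mode, apart from at most $\mu/k$ of discounted mass from the mode at $x_0$.
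- In (i), a sample near $x_0$ receives all its mass from its own mode.
- In (ii), a sample near $z$ receives the discounted mass $(1-\nu)P/k$, and undiscounted mass $\nu/k$ from the mode at $x_0$.

Suppose a sample lies on the boundary of its ball. Move it to the center while keeping the plan fixed. For the first two types of sample, the cost falls by at least

$$\frac{(1-\mu)(R-2\eta)-\mu R}k>0.$$

For the third type, it falls by at least

$$\frac1k\Big(\min_{|y-z|=R}G(y)-G(z)-2(1+\kappa)\eta\Big),$$

which is positive once $\eta$ is small, independently of $k$.

A minimizer of $D$ on the compact set $\mathcal U$ is therefore interior, and so it is a local minimum. Let $\mathcal B$ be the closed ball of radius $\eta$ about $x_0$, so that $P(\mathcal B)=\mu$. For small $R$, the ball of radius $2R$ about $x_0$ has generated mass at most $\nu'\mu$ in (i), and zero in (ii).

**Proof of (iii).** Let $y^*$ minimize $g(y)=\int|x-y|\,dP(x)$. The Hessian of $g$ is positive definite, so $g(y)\ge g(y^*)+c|y-y^*|^2$ near $y^*$.

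Given $Y$, put $\eta=\max_i|y_i-y^*|$ and $L(x)=-\kappa(|x-y^*|-\eta)_+$. Then $L(y_i)=0$. The hinge $(|x-y_i|+L(x))_+$ is at most $2\eta$, and it vanishes unless $|x-y^*|\le\eta(\kappa+1)/(\kappa-1)$. Thus $0\le\min_LS(L)\le C\eta^{d+1}$, with $C$ depending on $d$, $M$ and $\kappa$.

By (2), the collapsed configuration has $D=g(y^*)$. For all sufficiently small $\eta>0$,

$$D(Y)\ge g(y^*)+c\eta^2/k-C\eta^{d+1}>g(y^*).$$

So the collapsed configuration is a strict local minimum. ∎
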